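# Polynomial-time rounding, sampling and integration in nearly linear memory for convex functions with Lipschitz Hessian, with an application to convex SDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Phi$ be a coercive convex function on $\mathbb R^d$ with Lipschitz gradient and Lipschitz Hessian, known only through its values. Let $2^\ell$ bound its size, growth and Lipschitz constants. We give randomized algorithms that round a sublevel set of $\Phi$, sample from $e^{-\Phi}$, and estimate $\int e^{-\Phi}$ and the volumes of sublevel sets. With error $\delta$, they run in time polynomial in $d$, $\ell$ and $1/\delta$ and use $\tilde O(d\ell)$ bits of memory. The usual polynomial-time methods store a $d\times d$ matrix. We replace it by a weighted sum of Hessians at points of one subspace of polylogarithmic dimension. As an application, a semidefinite program of order $n$ that has such a convex objective and a KKT point can be solved to accuracy $\epsilon$ in time polynomial in $n$, $\ell$ and $\ln(1/\epsilon)$, storing $\tilde O(n^2)$ numbers. Functions with only a Lipschitz gradient are not covered.

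**keywords:** log-concave sampling, volume computation, convex semidefinite programming, inexact path-following, limited memory, polynomial complexity

## 1 Introduction

Let $\Phi:\mathbb R^d\to\mathbb R$ be convex with minimum value $\Phi^*$, and put $K_t=\{x:\Phi(x)\le t\}$ and $K_*=K_{\Phi^*+1}$. We study three tasks:

- *rounding*, that is, finding an ellipsoid that approximates $K_*$ within a polynomial factor;
- *sampling* from the density proportional to $e^{-\Phi}$;
- *integration* of that density, including the computation of volumes.

Minimization reduces to each of the first two by rescaling $\Phi$. The motivating example is the convex semidefinite program (SDP)

$$(P)\qquad \min\{f(X):\ \mathcal A(X)=b,\ X\succeq0\}$$

over the space $\mathcal S^n$ of symmetric matrices, whose dimension is $\bar n=n(n+1)/2$. Here $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$. The Karush–Kuhn–Tucker (KKT) conditions of (P) are

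$$\nabla f(X)=\mathcal A^*y+Z,\qquad \mathcal A(X)=b,\qquad X\bullet Z=0,\qquad X,Z\succeq0. \tag{1.1}$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and reserve $\|\cdot\|$ for a general norm, with dual $\|\cdot\|_*$. For $S\succ0$, let $|v|_S^2=v^TSv$ and $\mathcal E(S)=\{v:|v|_S\le1\}$. The symbol $\log$ denotes the binary logarithm.

For quadratic $f$, Li and Toh [10], building on Zhou and Toh [20], proved a polynomial iteration bound for an inexact path-following method. The inexactness lets an iterative solver avoid storing a matrix of order $\bar n$. They proposed extending this approach to convex objectives with a Lipschitz gradient. The underlying question is whether polynomial complexity is possible with memory close to the size of one iterate.

When the relevant matrix can be read from the input, this is a question of linear algebra. Liu, Nguyen and Yang [11], using Wiedemann's method [17], solve linear systems and explicitly given linear programs in polynomial time and nearly linear space. For a general convex function there is no such matrix to read, since the Hessian at one point need not reflect the shape of a sublevel set.

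Polynomial-time sampling and integration go back to Dyer, Frieze and Kannan [7] and to Applegate and Kannan [1]; see Lovász and Vempala [13] for a unified treatment. These methods handle badly conditioned inputs by storing a $d\times d$ affine transformation. Without it, the running time of the random walk is polynomial in the aspect ratio instead of its logarithm.

Woodworth and Srebro [18] asked for the trade-off between memory and oracle calls in convex minimization. Polynomial lower bounds for subquadratic memory appear in [5, 14, 15]. The recursive cutting-plane method of Blanchard, Zhang and Jaillet [4] divides the memory by $p$, at the price of an exponent $p$ in the number of calls. For feasibility problems with a separation oracle, Blanchard [3] proved that nearly linear memory forces a number of calls polynomial in $1/\epsilon$, for $\epsilon\ge e^{-d^{o(1)}}$; see also [19]. We know of no published polynomial-time method with subquadratic memory for the three tasks above on the class considered here.

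Theorem 1 performs all three in polynomial time and nearly linear memory when the gradient and Hessian are Lipschitz. The Lipschitz constants enter only through their logarithms, and no self-concordance is assumed. Theorem 2 deduces a corresponding result for (P). The memory is optimal up to polylogarithmic factors, since a minimizer alone can require $\Omega(d\ell)$ bits [18].

The main idea is to draw $k=O(\log^4d)$ vectors from a rotation-invariant log-concave measure, and to average the Hessian of a squared norm over the span of $k-1$ of them. The conditional law of the remaining vector shows that this average captures most directions of the norm. Blanchard [3, Section 3.1] observed a special case of this phenomenon for the cube: a random subspace of small dimension meets all of its facets. We also use Pisier's $K$-convexity estimate [16], Hargé's inequality [8], and a selection rule modelled on online row sampling [6]. The outer iteration is a method of centers [9], with centroids estimated by sampling as in [2].

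The results have two limitations. We read Hessians by finite differences, so the question in [10] is answered only for objectives that also have a Lipschitz Hessian, and the nonsmooth problem in [18] is not settled. In addition, the polynomials have large degree, so the algorithms are of theoretical interest only.

Section 2 describes the path and its neighborhood. Section 3 gives the algorithm and the main theorems, subject to one lemma, which is proved in Section 4.

**Assumption 1.** *Let $d\ge2$. The function $\Phi$ is convex and $C^2$, the maps $\nabla\Phi$ and $\nabla^2\Phi$ are $2^\ell$-Lipschitz, and*

$$|\Phi(0)|\le2^\ell,\qquad |\nabla\Phi(0)|\le2^\ell,\qquad \Phi(x)\ge2^{-\ell}|x|-2^\ell.$$

*Given a dyadic vector $x$ and an integer $j$, a deterministic oracle returns a multiple of $2^{-j}$ within $2^{-j}$ of $\Phi(x)$.*

Time means bit operations plus oracle calls. Memory means all bits held by the algorithm, excluding the oracle's own workspace. For an error $\delta\in(0,1/2)$, put $N=\lceil C_0d\ell/\delta\rceil$, where $C_0$ is a large absolute constant. We assume $\ell\ge\log N$, which can be arranged by replacing $\ell$ with $O(\ell+\log(d/\delta))$.

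## 2 A path of centroids and its neighborhood

Until the proof of Theorem 1, we replace $\Phi$ by $\Phi(x)+(|x|-2^{2\ell+2})_+^3$. This changes neither $\Phi^*$ nor $K_*$. On every ball of radius $2^{O(\ell)}$, the derivative bounds remain $2^{O(\ell)}$.

The path consists of the centroids of the sets $K_t$. With $D=N^{56}$, its neighborhood is

$$\mathcal N=\big\{(t,x,S):\ x-K_t\subseteq4d(K_t-x),\quad \mathcal E(S)\subseteq K_t-x\subseteq D\,\mathcal E(S)\big\}.$$

Take $\rho=2^{C\ell}$ with $C$ large, and $t_0=\rho^3$. The cubic term places $K_{t_0}$ between the balls of radii $\rho/2$ and $2\rho$ about the origin. Hence $(t_0,0,4\rho^{-2}I)\in\mathcal N$.

**Lemma 2.1.** *Let $(t,x,S)\in\mathcal N$ and $\Delta=t-\Phi(x)$. Let $t_+\in[t-\Delta/2,\,t-\Delta/4]$, let $\bar x$ be the centroid of $K=K_{t_+}$, and suppose $|x_+-\bar x|_S\le1/(2d+2)$. Then*

*(a) $t-\Phi^*\le(4d+1)\Delta$;*

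*(b) $\frac12\mathcal E(S)\subseteq K-x\subseteq D\mathcal E(S)$;*

*(c) $x_+-K\subseteq4d(K-x_+)$ and $\frac1{2d+2}\mathcal E(S)\subseteq K-x_+\subseteq3D\mathcal E(S)$.*

*Proof.* If $x^*$ is a minimizer, then $x+(x-x^*)/(4d)\in K_t$. Convexity gives $\Phi(x)\le(\Phi^*+4dt)/(4d+1)$, which is (a). Convexity also gives $\frac12(K_t-x)\subseteq K-x$, and (b) follows.

Put $L=K-\bar x$ and $e=x_+-\bar x$. A body with centroid zero satisfies $-L\subseteq dL$. Thus $\mathcal E(S)\subseteq L-L\subseteq(d+1)L$, so $\pm e\in L/2$. Consequently

$$\tfrac12L\subseteq L-e\subseteq\tfrac32L\subseteq3D\mathcal E(S),\qquad e-L\subseteq(d+\tfrac12)L\subseteq(2d+1)(L-e).$$

This proves (c). □

For $\Phi(x)<t$, let $\|\cdot\|$ be the norm with unit ball

$$\mathcal B=\{v:\ \Phi(x+v)+\Phi(x-v)\le2t\}. \tag{2.1}$$

Put $\varphi=\frac12\|\cdot\|^2$ and $M(v)=\nabla^2\varphi(v)$ for $v\ne0$. Then $M$ is homogeneous of degree zero, and $\|\nabla\varphi(v)\|_*=\|v\|$.

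**Lemma 2.2.** *Suppose that $x-K_t\subseteq4d(K_t-x)$ and $\Phi^*+1/(20d)\le t\le t_0$.*

*(a) $\frac1{4d}(K_t-x)\subseteq\mathcal B\subseteq(4d+2)(K_t-x)$.*

*(b) On the Euclidean unit sphere, $M$ is bounded by $2^{O(\ell)}$ and is $2^{O(\ell)}$-Lipschitz.*

*(c) Let $\tau=2^{-O(\ell)}$ and $2^{-O(\ell)}\le|q|\le2^{O(\ell)}$. There is a dyadic matrix $\widetilde M(q)$ with $\tau I\preceq\widetilde M(q)-M(q)\preceq3\tau I$, each entry of which is computable deterministically in polynomial time with $O(d\ell)$ bits.*

*Proof.* The first inclusion is immediate. Let $\Delta=t-\Phi(x)$, and note that the proof of Lemma 2.1(a) applies. For $v\in\mathcal B$ we obtain

$$\Phi(x+v)\le2t-\Phi^*\le\Phi(x)+(4d+2)\Delta,$$

and convexity gives the second inclusion.

Let $\psi(v)=\frac12(\Phi(x+v)+\Phi(x-v))$. If $\|u\|=1$ and $r\ge0$, convexity gives

$$\langle u,\nabla\psi(u)\rangle\ge\Delta,\qquad |\psi(ru)-t|\ge\Delta|r-1|. \tag{2.2}$$

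Moreover, $\Delta\ge2^{-O(\ell)}$, and $\mathcal B$ lies between balls of radii $2^{\pm O(\ell)}$. The implicit function theorem yields

$$\nabla\|v\|=\frac{\nabla\psi(u)}{\langle u,\nabla\psi(u)\rangle},\qquad u=\frac v{\|v\|}.$$

Differentiating this formula proves (b).

By (2.2), bisection evaluates the norm to $O(\ell)$ bits. Second differences with a step $2^{-O(\ell)}$ then approximate $M(q)$ within $\tau$ in operator norm. Adding $2\tau I$ proves (c). □

The same bisection evaluates the gauge of $K_t-x$.

## 3 An inexact path-following algorithm in nearly linear memory

A *stored matrix* is a multiple of $I$, or a sum

$$S=\sum_i w_i\,\widetilde M(Y_{r(i)}a_i),\qquad w_i>0. \tag{3.1}$$

The sum has $O(d\log N)$ terms and involves $O(\log N)$ matrices $Y_r$, each with $d$ rows and $O(\log^4d)$ columns. We keep only the $Y_r$, $a_i$, $w_i$, $r(i)$, and the pair $(t,x)$ defining the norm. Each number has $O(\ell)$ bits, so the description takes $O(d\ell\log^5N)$ bits. Any entry of $S$ can be recomputed exactly, without reference to any other stored matrix.

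The next two lemmas record known techniques in the form needed here.

**Lemma 3.1** (cf. [11, 17]). *Suppose the $O(\ell)$-bit dyadic entries of $S\succ0$ can be recomputed on demand. In polynomial time and with $O(d\ell)$ further bits, one can compute any minor of $S$ exactly. Within the same bounds one can compute, to $O(\ell)$ bits, any entry of a triangular matrix $T$ with $T^TST=I$.*

*Proof.* Scale the required submatrix to an integer matrix $B$. Modulo a prime $q>d$, compute $\operatorname{tr}B^j$ for $j\le d$ by repeated matrix–vector products. Newton's identities then give $\det B \bmod q$. The determinant has $O(d\ell)$ bits, so incremental Chinese remaindering with primes of $O(\log N)$ bits recovers it.

Let $S_j$ be the leading block of order $j$. Take column $j$ of $T$ to be $S_j^{-1}e_j/(e_j^TS_j^{-1}e_j)^{1/2}$, padded with zeros. Cramer's rule expresses its entries through minors. □

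**Lemma 3.2** (cf. [1]). *Let $V$ be convex on $\mathbb R^s$, with $V(0)=0$ and*

$$|\xi|/P-P\le V(\xi)\le P(1+|\xi|^2),\qquad s,P\le N^{O(1)}.$$

*Suppose that on cubes of polynomial size, $V$ can be evaluated in polynomial time with any inverse-polynomial error and failure probability. Fix $\delta'=N^{-O(1)}$ and a constant $C$. In polynomial time, with $O(s\ell)$ further bits, one can generate a point that lies within $2^{-C\ell}$ of an exact sample from $e^{-V}$, under a coupling that fails with probability at most $\delta'$. One can also estimate $\mathbb E\xi$ and $\mathbb E|\xi|^2$ within $\delta'$, with the same failure probability.*

*Proof.* Outside a cube of diameter $R=N^{O(1)}$, the mass and the first two moments are exponentially small. On the cube, convexity makes $V$ Lipschitz with constant $N^{O(1)}$.

Choose a grid of inverse-polynomial mesh $h$, so that the variation of $V$ on each cell is much smaller than $\delta'$. By the isoperimetric inequality for log-concave measures [1, 12], the lazy Metropolis walk on the cells has conductance $\Omega(h/(sR))$. Every cell has mass at least $e^{-N^{O(1)}}$, so the walk mixes in polynomial time. Make the evaluation errors small compared with $\delta'$ divided by the number of steps.

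Output a rounded uniform point of the final cell. Only the current cell is ever stored. Moments are estimated by running averages of independent samples. □

**Algorithm PFC.** Start from $(t,x,S)=(t_0,0,4\rho^{-2}I)$ and repeat the following steps.

1. Compute $\widetilde\Delta\in[\Delta/2,\Delta]$, where $\Delta=t-\Phi(x)$. Stop if $\widetilde\Delta\le1/(10d)$.
2. Put $t_+=t-\widetilde\Delta/2$. Find $x_+$ within $1/(2d+2)$ of the centroid of $K_{t_+}$ in the norm $|\cdot|_S$.
3. Apply Lemma 3.4 to the norm (2.1) at $(t_+,x_+)$, obtaining $S'$.
4. Replace $(t,x,S)$ by $(t_+,x_+,(4d+2)^2S')$, and erase the old matrix.

**Lemma 3.3.** *If $(t,x,S)\in\mathcal N$, Step 2 takes polynomial time and $O(d\ell)$ further bits, and fails with probability at most $N^{-3}$.*

*Proof.* Let $\gamma$ be the gauge of $K_{t_+}-x$. Integrating over its sublevel sets shows that the density proportional to $e^{-\gamma}$ has mean $(d+1)(\bar x-x)$. With $T$ from Lemma 3.1, Lemma 2.1(b) gives $|\xi|/D\le\gamma(T\xi)\le2|\xi|$. Apply Lemma 3.2. □

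**Lemma 3.4.** *Let the norm be as in Lemma 2.2, and let $S$ be a stored matrix with*

$$N^{-120}|v|_S^2\le\|v\|^2\le N^{120}|v|_S^2\qquad\text{for all }v.$$

*In time $N^{O(1)}$, with $O(d\ell\log^5N)$ bits and with probability at least $1-3N^{-3}$, one can find a stored matrix $S'$ with*

$$\|v\|^2\le|v|_{S'}^2\le N^{106}\|v\|^2\qquad\text{for all }v.$$

This is the central lemma, and Section 4 is devoted to it. It is essential that the description of $S'$ makes no use of $S$.

**Theorem 1.** *Under Assumption 1, each of the following tasks can be performed in time $N^{O(1)}$ with $O(d\ell\log^5N)$ bits, with success probability at least $1-\delta$.*

*(a) Find $x$ and a stored matrix $S$ with $\mathcal E(S)\subseteq K_*-x\subseteq N^{58}\mathcal E(S)$.*

*(b) Generate a point that, under a suitable coupling, is within $2^{-\ell}$ of an exact sample from the density proportional to $e^{-\Phi}$.*

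*(c) Compute $\ln\int e^{-\Phi}$ within $\delta$. Given $t$ with $2^{-\ell}\le t-\Phi^*\le2^\ell$, compute $\ln\operatorname{vol}K_t$ within $\delta$.*

*(d) Find $x$ with $\Phi(x)\le\Phi^*+2^{-\ell}$.*

*Proof.* (a) Lemmas 2.1(c) and 2.2(a) verify the hypothesis of Lemma 3.4 in Step 3. The conclusion of that lemma and Lemma 2.2(a) put the new triple in $\mathcal N$, because $4d(4d+2)N^{53}\le D$.

By Lemma 2.1(a), each iteration multiplies $t-\Phi^*$ by at most $1-1/(20d)$. Hence there are $O(d\ell)$ iterations, and the total failure probability is $O(N^{-2})$.

Every iteration leaves $t_+-\Phi^*\ge\Delta/2\ge1/(20d)$, and at termination $t-\Phi^*\le1$. Therefore $K_t\subseteq K_*\subseteq x^*+20d(K_t-x^*)$ for a minimizer $x^*$. This gives $K_*-x\subseteq41dD\,\mathcal E(S)$ and proves (a).

From now on $\Phi$ is the original function. Part (d) follows by applying (a) to $2^\ell\Phi$.

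(b) Take $x$ and $S$ from (a), and put $G(\xi)=\Phi(x+T\xi)-\Phi(x)$. Then $G(0)=0$, $G\ge-1$, and $G\le1$ on the unit ball. Convexity also gives $G(\xi)\ge|\xi|/(2N^{58})-3$. Since $G$ may be very steep, we replace it by

$$V(\xi)=\inf_{s\ge1}\{sG(\xi/s)+\lambda(s-1)\},\qquad\lambda=N^2.$$

This function is convex, vanishes at zero, and satisfies $|\xi|/(2N^{58})-3\le V\le G$. The perspective $sG(\xi/s)$ is subadditive in $(s,\xi)$. It is therefore nonincreasing in $s$, and $V$ is $(\lambda+1)$-Lipschitz. A grid search over $s$ evaluates $V$ to any inverse-polynomial accuracy.

Monotonicity in $s$ also gives

$$e^{-V(\xi)}\le\int_1^\infty\lambda e^{-\lambda(s-1)}e^{-sG(\xi/s)}\,ds.$$

Integrate over $\xi$, using $s^d\le e^{d(s-1)}$ and $e^{-sG}\le e^{s-1}e^{-G}$. The result is

$$\int e^{-G}\le\int e^{-V}\le\frac{\lambda}{\lambda-d-1}\int e^{-G}. \tag{3.2}$$

The two normalized densities thus differ by at most $(d+1)/\lambda$ in total variation, and Lemma 3.2 proves (b).

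(c) Let $J(\beta)=\int e^{-V(\xi)-\beta|\xi|^2}d\xi$. Since $V$ is Lipschitz and $V(0)=0$, some $\beta_0=N^{O(1)}$ satisfies $|\ln J(\beta_0)-\frac d2\ln(\pi/\beta_0)|\le\delta/4$. Moreover,

$$\ln J(0)=\ln J(\beta_0)+\int_0^{\beta_0}\mathbb E_\beta|\xi|^2\,d\beta,$$

where $\mathbb E_\beta$ refers to the normalized integrand of $J(\beta)$. The last integrand is monotone and bounded by $N^{O(1)}$. A Riemann sum with polynomially many terms, each estimated by Lemma 3.2, gives the integral within $\delta/4$. Combining this with (3.2), $\Phi(x)$ and $\det S$ yields $\ln\int e^{-\Phi}$.

For the volume, use (d) to rescale $\Phi$ and $t$ so that $2\le t-\Phi^*\le8$. The ellipsoid from (a) then rounds $K_t$ within $16N^{58}$. Apply the preceding estimate to $V(\xi)=\gamma(T\xi)$, where $\gamma$ is the gauge of $K_t-x$, and use $\int e^{-\gamma}=d!\operatorname{vol}K_t$. □

**Theorem 2.** *Let $n\ge2$, $m\le\bar n$ and $\ell\ge\log(n/\epsilon)$ with $0<\epsilon<1$. Let $f$ be convex on $\mathcal S^n$ and given by an oracle as in Assumption 1, with $2^\ell$-Lipschitz gradient and Hessian and $|f(0)|,|\nabla f(0)|\le2^\ell$. Let $\mathcal A$ and $b$ be read-only data with $\ell$-bit entries, and suppose (1.1) has a solution of norm at most $2^\ell$. With probability at least $2/3$, in time $(n\ell)^{O(1)}$ and with $O(n^2\ell\log^5(n\ell))$ bits, one can find $y$ and $X,Z\succ0$ such that*

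$$|\mathcal A(X)-b|\le\epsilon,\qquad|\nabla f(X)-\mathcal A^*y-Z|\le\epsilon,\qquad X\bullet Z\le\epsilon.$$

*Proof.* For $\mu=2^{-C\ell}$, define

$$h(W)=\min_{X\succ0}\Big\{\frac{|X-W|^2}{2\mu}-\mu\ln\det X\Big\},\qquad \Phi(W)=f(W)+\frac{|\mathcal A(W)-b|^2}{2\mu}+\frac\mu2|W|^2+h(W).$$

The inner minimizer is $X=\frac12(W+\sqrt{W^2+4\mu^2I})$. Put $Z=(X-W)/\mu=\mu X^{-1}$ and $y=(b-\mathcal A(W))/\mu$. Then $\nabla h(W)=-Z$ and

$$\nabla\Phi(W)=\nabla f(W)-\mathcal A^*y-Z+\mu W.$$

The gradient of the Moreau envelope $h$ is $1/\mu$-Lipschitz. With $r^2=s^2+4\mu^2$, we have

$$\sqrt{W^2+4\mu^2I}=\frac2\pi\int_0^\infty\Big(I-\frac{s^2}r\operatorname{Im}(W-irI)^{-1}\Big)ds.$$

Differentiating twice under the integral shows that $\nabla^2h$ is $O(\mu^{-2})$-Lipschitz. A backward stable symmetric eigenvalue algorithm evaluates $h$, $X$ and $Z$ to $O(\ell)$ bits using $O(n^2\ell)$ bits. Thus $\Phi$ satisfies Assumption 1 with parameter $O(\ell)$, and Theorem 1(d) yields $W$ with $|\nabla\Phi(W)|\le\mu$.

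Put $w=(W,y,Z)$, and let $w_*=(X_*,y_*,Z_*)$ be the assumed KKT point. Expand $\langle\nabla f(W)-\nabla f(X_*),W-X_*\rangle\ge0$, using $W=X-\mu Z$ and $(Z-Z_*)\bullet(X-X_*)\le n\mu$. This gives

$$\langle w,w-w_*\rangle\le n+|W-X_*|.$$

Hence $|w|\le2^{O(\ell)}$, with a constant independent of $C$. All three residuals are then at most $\mu2^{O(\ell)}$, and it suffices to take $C$ large. □

## 4 Proof of Lemma 3.4

Put

$$p=\max\{2,\lceil\log d\rceil\},\qquad k=2^{12}p^4,\qquad\kappa=2^{12}p^3.$$

For $Y=[y_1,\dots,y_k]\in\mathbb R^{d\times k}$, let $F(Y)=k\,\mathbb E_\theta\varphi(Y\theta)$, where $\theta$ is uniform on the sphere $S^{k-1}$. For $A\succ0$, consider the log-concave probability measure

$$\pi_A(dY)\ \propto\ \exp\big(-F(Y)-\tfrac12\operatorname{tr}Y^TAY\big)\,dY.$$

It is invariant under $Y\mapsto YO$ for every orthogonal $O$. Let $Y'$ consist of the first $k-1$ columns of $Y$, and define

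$$H=\mathbb E_{\theta\in S^{k-2}}M(Y'\theta),\qquad\nu(A)=\mathbb E_{\pi_A}\|y_1\|^2.$$

Thus $H$ is a random matrix determined by $Y'$.

We measure progress by

$$\chi(A)=\min_U\big\{\operatorname{codim}U+\mathbb E\|z_U\|^2\big\}.$$

Here $U$ ranges over subspaces, and $z_U$ has density proportional to $e^{-|z|_A^2/2}$ on $U$. Clearly $\chi(A)\le d$, and $\chi$ is nonincreasing in $A$. Also,

$$\chi(A)<1\quad\Longrightarrow\quad\|v\|\le|v|_A\ \text{ for all }v. \tag{4.1}$$

Indeed, in that case $U=\mathbb R^d$, and $g^TA^{-1}g\le\mathbb E\|z_U\|^2<1$ whenever $\|g\|_*\le1$.

We use the following case of Hargé's theorem [8]. If a probability measure $\pi$ has an even log-concave density with respect to a centered Gaussian measure $\gamma$, then $\int\phi\,d\pi\le\int\phi\,d\gamma$ for every convex $\phi$.

The first lemma is a form of the $K$-convexity estimate [16]. We include its standard proof.

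**Lemma 4.1.** *Let $u=\sum_ju_j$ be the spherical harmonic or Hermite expansion of a function with values in a $d$-dimensional normed space. For bounded scalars $c_j$, and for $j\le p$ respectively,*

$$\Big\|\sum_jc_ju_j\Big\|_{L^2}\le\sqrt d\,\sup_j|c_j|\,\|u\|_{L^2},\qquad\|u_j\|_{L^2}\le\frac{2(2p)^j}{j!}\|u\|_{L^2}.$$

*Proof.* The first bound follows from John's theorem and orthogonality. For $|r|<1$, the map $u\mapsto\sum r^ju_j$ is an average against the Poisson or Mehler kernel, and hence a contraction. Together with the first bound, this gives

$$\Big\|\sum_{j\le p}r^ju_j\Big\|_{L^2}\le2\|u\|_{L^2}\qquad(|r|\le1/2).$$

By V. Markov's inequality, the $j$th coefficient of a polynomial of degree at most $p$, bounded by one on $[-1,1]$, is at most $p^j/j!$ in absolute value. Apply this to linear functionals of the last sum. □

**Lemma 4.2.** *The vector $\zeta=\nabla_{y_k}F(Y)-Hy_k$ satisfies $\mathbb E\|\zeta\|_*^2\le\eta^2\nu(A)$, where $\eta=1/(48p)$.*

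*Proof.* Fix $Y$, and expand $u(\theta)=\nabla\varphi(Y\theta)$ in spherical harmonics. Then

$$\nabla_{y_k}F=k\,\mathbb E_\theta[u(\theta)\theta_k]=u_1(e_k),\qquad Hy_k=\frac d{ds}\Big|_{s=0}\mathbb E_{\theta\perp e_k}\,u\big(se_k+\sqrt{1-s^2}\,\theta\big).$$

By the Funk–Hecke formula, averaging over $\{\theta:\langle\theta,e\rangle=s\}$ multiplies $u_j(e)$ by the Gegenbauer polynomial $P_j(s)$, normalized by $P_j(1)=1$. We have $P_1'(0)=1$, and $P_j'(0)=0$ for even $j$. For odd $j\ge3$,

$$\lambda_j:=|P_j'(0)|=\prod_{i=3,5,\dots,j}\frac i{k+i-4}.$$

Since $u$ is Lipschitz, the difference quotients in $s$ converge in $L^2$. Rotation invariance of $\pi_A$ allows us to replace $e_k$ by a uniform direction. Hence

$$\mathbb E\|\zeta\|_*^2=\mathbb E_Y\Big\|\sum_{j\ge3}P_j'(0)u_j\Big\|_{L^2}^2,\qquad\mathbb E_Y\|u\|_{L^2}^2=\nu(A),$$

where the $L^2$ norms are taken with respect to $\|\cdot\|_*$.

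As $\lambda_j\le j!\,(k-1)^{-(j-1)/2}$, Lemma 4.1 bounds the part with $j\le p$ by

$$4p\sum_{i\ge1}\Big(\frac{4p^2}{k-1}\Big)^i\|u\|_{L^2}\le\frac{32p^3}{k-1}\|u\|_{L^2}.$$

The $\lambda_j$ decrease. For the first odd $j>p$, the product $\lambda_j$ has at least $p/2$ factors. The first equals $3/(k-1)$, and the others are at most $1/4$. By Lemma 4.1, the part with $j>p$ is therefore at most $12\|u\|_{L^2}/(k-1)$. Finally, $44p^3/(k-1)\le\eta$. □

**Lemma 4.3.** *We have $\nu(A)\le d$ and $\nu(A)\le2\chi(A)$.*

*Proof.* Choose coordinates with $A=I$, and let $\Pi$ be the orthogonal projection onto $U$. By homogeneity, $\mathbb E\langle Y,\nabla F\rangle=2\mathbb EF=k\nu$. Integration by parts gives

$$\mathbb E\langle(I-\Pi)Y,\nabla F+Y\rangle=k\operatorname{codim}U.$$

Since $\sqrt F$ is a norm, $\langle\Pi Y,\nabla F(Y)\rangle\le2\sqrt{F(\Pi Y)F(Y)}$. Hargé's inequality gives $\mathbb EF(\Pi Y)\le\frac k2\mathbb E\|z_U\|^2$. Therefore

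$$\nu\le\operatorname{codim}U+\sqrt{\nu\,\mathbb E\|z_U\|^2}.$$

Taking $U=\{0\}$ proves the first claim. The arithmetic–geometric mean inequality proves the second. □

**Lemma 4.4.** *We have $\mathbb E\,\chi\big(\kappa(A+H)\big)\le\chi(A)/p$.*

*Proof.* Condition on $Y'$, write $\mathbb E'$ for the conditional expectation, and choose coordinates with $A+H=I$. The column $y=y_k$ has a density proportional to $e^{-V}$, where $\nabla V(y)=y+\zeta$.

Let $z$ be an independent standard Gaussian vector, and put

$$\bar y=\mathbb E'[y\mid y+z],\qquad w=y-\bar y,\qquad a=2\bar y-y,\qquad r=z-a.$$

Integrate by parts, first under the law of $y$ and then under its law given $y+z$. Since $w$ is orthogonal to every function of $y+z$, we obtain

$$\mathbb E'|y|^2+\mathbb E'\langle y,\zeta\rangle=d,\qquad2\mathbb E'|w|^2+\mathbb E'\langle w,\zeta\rangle=d.$$

Now $y-z=2w-r$, and $r=(y+z)-2\bar y$ is a function of $y+z$. Thus

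$$\mathbb E'|r|^2=\mathbb E'|y|^2+d-4\mathbb E'|w|^2=-\mathbb E'\langle a,\zeta\rangle.$$

The triangle inequality and Jensen's inequality give $\mathbb E'\|a\|^2\le9\mathbb E'\|y\|^2$. After averaging over $Y'$, Lemma 4.2 yields

$$\mathbb E\|a\|^2\le9\nu,\qquad\mathbb E|r|^2\le3\eta\nu. \tag{4.2}$$

We next turn the decomposition $z=a+r$ into a subspace. Let $L=\mathbb E'[az^T]$. Then $Lz$ is the first Hermite component of $\mathbb E'[a\mid z]$. Lemma 4.1 and Bessel's inequality give

$$\mathbb E'\|Lz\|^2\le16p^2\,\mathbb E'\|a\|^2,\qquad|I-L|^2\le\mathbb E'|r|^2.$$

Let $U$ be spanned by the left singular vectors of $L$ with singular value at least $1/2$. Then $\operatorname{codim}U\le4\mathbb E'|r|^2$, and the orthogonal projection onto $U$ is at most $4LL^T$. Consequently

$$\chi\big(\kappa(A+H)\big)\le4\mathbb E'|r|^2+\frac{64p^2}\kappa\,\mathbb E'\|a\|^2.$$

By (4.2) and Lemma 4.3, the mean of the right-hand side is at most $(24\eta+1152p^2/\kappa)\chi(A)\le\chi(A)/p$. □

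For the analysis only, fix a John norm with $|v|_J\le\|v\|\le\sqrt d\,|v|_J$. Write $\operatorname{tr}_J$ for the trace in its orthonormal coordinates.

**Lemma 4.5.** *We have $\mathbb E\operatorname{tr}_JH\le d^2+d\sqrt{\operatorname{tr}_JA}$.*

*Proof.* Rotation invariance gives $\mathbb EH=\mathbb EM(y_1)$. In any coordinates, integration by parts gives

$$\mathbb E\operatorname{tr}M(y_1)=\mathbb E\langle\nabla\varphi(y_1),\nabla_{y_1}F+Ay_1\rangle. \tag{4.3}$$

In the John coordinates, $\mathbb E|\nabla\varphi(y_1)|^2\le d\nu\le d^2$. Bessel's inequality and rotation invariance give the same bound for $\mathbb E|\nabla_{y_1}F|^2$. Hargé's inequality gives $\mathbb E|Ay_1|^2\le\operatorname{tr}A$. Apply the Cauchy–Schwarz inequality to (4.3). □

The integral defining $H$ may be concentrated on an exponentially thin set, so uniform sampling cannot estimate it. We locate its mass by bisection.

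**Lemma 4.6.** *Suppose $\|v\|^2\le Q|v|_A^2$ with $Q=N^{O(1)}$, and that the $O(\ell)$-bit entries of $A$ can be recomputed on demand. There is a power of two $\Lambda=N^{O(1)}$ with the following property. Draw and store an approximation to $Y\sim\pi_A$ by Lemma 3.2. With probability at least $1-N^{-5}$, we can then generate in polynomial time independent copies of a matrix $X\succeq0$, equal to zero or to one term of the form (3.1), such that*

$$\operatorname{tr}(A^{-1}X)\le\Lambda,\qquad H-A\preceq\bar X\preceq4H+N^{-3}A. \tag{4.4}$$

*Here $\bar X$ is the conditional mean of $X$.*

*Proof.* Use Lemma 3.1 to work in coordinates with $A=I$. The potential $F(Y)+|Y|^2/2$ has gradient of norm at most $(1+Q)|Y|$, and it can be evaluated by averaging over random $\theta$. Thus Lemma 3.2 applies.

Choose $P=N^{O(1)}$ so that $|Y|\le P$ except with probability $N^{-6}$. At such a point, the density changes by at most a factor $e$ over a distance $1/L_0$, where $L_0=(1+Q)(P+1)$. Hence

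$$\text{the conditional density of }Y\text{ on any line is at most }eL_0\text{ where }|Y|\le P. \tag{4.5}$$

Choose a uniform orthonormal pair $\theta,\theta'\in\mathbb R^{k-1}$, and put $v=Y'\theta'$ and $q(s)=Y'(\theta+s\theta')$. Draw $s\in[0,1]$ with density $(1+v^TM(q(s))v)/W$, where

$$W=1+\langle v,\nabla\varphi(q(1))-\nabla\varphi(q(0))\rangle\le W_0:=1+3QP^2.$$

This is done by inverting the increasing function $s+\langle v,\nabla\varphi(q(s))\rangle$ by bisection. Set

$$w=\frac W{1+v^TM(q)v},\qquad X_0=wM(q).$$

For each fixed $s$, the direction of $\theta+s\theta'$ is uniform. Therefore $\mathbb E[X_0\mid Y]=H$.

Call a sample *bad* if $\operatorname{tr}X_0>\Lambda/5$ or $|q|<r_0:=2^{-C\ell}$. We show that bad samples contribute little to $H$. If $\operatorname{tr}X_0>\Lambda/5$ and $\omega$ is a top unit eigenvector of $M(q)$, then

$$\langle\omega,v\rangle^2\le\frac{d\,v^TM(q)v}{\operatorname{tr}M(q)}<\frac{5dW_0}\Lambda.$$

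For fixed $\theta,\theta',s$, rotation invariance lets us take

$$q=\sqrt{1+s^2}\,y_1,\qquad v=\frac{sy_1+y_2}{\sqrt{1+s^2}}.$$

Given $y_1$, the preceding inequality confines $\langle\omega,y_2\rangle$ to an interval of length $O(\sqrt{dW_0/\Lambda})$. The weight $w$ cancels the density of $s$. Hence (4.5) and Lemma 2.2(b) give

$$\mathbb E\big[\operatorname{tr}X_0\,;\ \text{bad},\ |Y|\le P\big]\le O\big(L_0\sqrt{dW_0/\Lambda}\big)\,\mathbb E\operatorname{tr}M(y_1)+2^{O(\ell)}r_0.$$

By (4.3), $\mathbb E\operatorname{tr}M(y_1)\le N^{O(1)}$. Choose $\Lambda$ and $C$ so that the right-hand side is at most $N^{-7}$. By Markov's inequality, except with probability $2N^{-7}$, bad samples contribute at most $I/2$ to $H$.

It remains to account for finite precision. The function inverted above has slope at least one, and $M$ is $2^{O(\ell)}$-Lipschitz where $|q|\ge r_0/4$. With sufficiently many, but still $O(\ell)$, bits we therefore obtain a point $\tilde q$ and a power of two $\tilde w\in[w,4w]$ such that, when $|\tilde q|\ge r_0/2$,

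$$X_0\preceq\tilde w\widetilde M(\tilde q)\preceq4X_0+N^{-4}I.$$

Let $X$ be this matrix if $|\tilde q|\ge r_0/2$ and its trace is at most $\Lambda$. Otherwise let $X=0$. Every sample that is not bad is retained. Generating $\theta,\theta',s$ from $O(\ell)$-bit random numbers changes the mean by at most $2^{-\ell}N^{-4}$ in norm, once the precision is large enough. This proves (4.4). □

We now assemble the procedure. Put

$$R=\lceil\log(dN^3)/\log p\rceil=O(\log N).$$

Since $9\kappa\le p^{19}$ and $p^R\le N^5$, we have $(9\kappa)^R\le N^{95}$. Let $A_0=\beta S$, where $\beta$ is a power of two in $[N^{-215}/4,\,N^{-215}/2]$. Then

$$(3\kappa)^R|v|_{A_0}^2\le\tfrac12\|v\|^2,\qquad\|v\|^2\le4N^{335}|v|_{A_0}^2. \tag{4.6}$$

Let $m_0=\lceil450\,d\log N\rceil+1$, so that $m_0\le N^2$. For $r=0,\dots,R-1$, perform the following round.

1. Apply Lemma 4.6 with $A=A_r$, and set $B=A_r$.
2. Make $8m_0\Lambda$ trials. In each, draw $X$. If $X\ne0$, let $\sigma$ be the power of two with $\sigma\le\operatorname{tr}(B^{-1}X)<2\sigma$. With probability $\sigma/\Lambda$, replace $B$ by $B+X/\sigma$. Stop with failure as soon as $\operatorname{tr}(A_0^{-1}B)>N^{450}$.
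3. Set $A_{r+1}=3\kappa B$.

*Time and memory.* Each accepted trial at least doubles $\det B$. Until failure, $\det(A_0^{-1}B)\le N^{450d}$, so fewer than $m_0$ terms are accepted in all rounds together. Each $A_r$ is thus a multiple of $S$ plus a stored matrix, and all weights have $O(\ell)$ bits. By (4.6), Lemma 4.6 applies in every round, and Lemma 3.1 computes the required traces. The stated time and memory bounds follow.

*Lower bound.* Suppose a round ends without failure and with $\operatorname{tr}(B^{-1}\bar X)>1$. Since $B$ only increases, every trial had conditional acceptance probability greater than $1/(2\Lambda)$. Yet fewer than $m_0$ trials were accepted. By Chernoff's bound, this has probability at most $e^{-m_0}$, and we count it as a failure.

In the absence of failure we have $B\succeq\bar X$ and $B\succeq A_r$. By (4.4), it follows that $3B\succeq A_r+H$, and so $A_{r+1}\succeq\kappa(A_r+H)$. Lemma 4.4 and the monotonicity of $\chi$ give

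$$\mathbb E[\chi(A_R);\ \text{no failure}]\le d\,p^{-R}\le N^{-3}. \tag{4.7}$$

*Upper bound.* Let $\tau_r=\mathbb E[\operatorname{tr}_JA_r;\ \text{no earlier failure}]$. The expected increment of $B$ in one trial is $\bar X/\Lambda$. On the event that (4.4) holds and no earlier failure has occurred, Lemma 4.5 and Jensen's inequality bound the expected final value of $\operatorname{tr}_JB$ by

$$2\tau_r+32m_0\big(d^2+d\sqrt{\tau_r}\big)\le3\tau_r+N^7.$$

This bound includes a trial that triggers the stopping rule. Thus $\tau_{r+1}\le3\kappa(3\tau_r+N^7)$. Since $\tau_0\le d^2$, all these expectations are at most $N^{102}$.

By (4.6), $\operatorname{tr}(A_0^{-1}B)\le4N^{335}\operatorname{tr}_JB$. Markov's inequality therefore shows that the stopping rule is triggered with probability less than $N^{-5}$ per round. Altogether, the probability of any failure is at most $N^{-3}$.

By (4.7) and Markov's inequality, with probability at least $1-3N^{-3}$ there is no failure, $\chi(A_R)<1$, and $\operatorname{tr}_JA_R\le N^{105}$. On this event, (4.1) gives

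$$\|v\|^2\le|v|_{A_R}^2\le N^{105}\|v\|^2.$$

Finally, put $S'=2\big(A_R-(3\kappa)^RA_0\big)$. This removes the multiple of the old matrix $S$ and leaves a stored matrix. By (4.6),

$$\|v\|^2\le|v|_{S'}^2\le N^{106}\|v\|^2,$$

which proves Lemma 3.4. □
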